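# Spectral Recovery of Continuous Sequence Taggers Without a Change of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Recasens and Quattoni that a minimal continuous weighted finite-state sequence tagger can be recovered from its first three moments, using any rank factorization of the second. The usual argument factors every moment through the hidden states and then shows that the recovered parameters are conjugate to the true ones. We use instead one identity, which cuts a sequence in two and holds because two bilinear forms agree on spanning sets. Cutting at every position produces the recovery formulas. The same proof applies when the recovered tagger has more states than the target.

## 1 Introduction

Continuous weighted finite-state sequence taggers (CWFSTs) assign weights to sequences of continuous inputs paired with discrete tags. They were introduced by Recasens and Quattoni [14], whose main theorem says that, under two rank conditions, explicit formulas turn the low-order moments of a tagger into a tagger computing the same function. This theorem is what justifies their spectral learning algorithm.

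Their proof follows the standard pattern for spectral methods [9, 2, 13]. A forward-backward lemma expresses each moment in terms of the true parameters. An invertible matrix is then built from two factorizations of the second moment. Finally, the recovered operators and end vectors are each shown to be the true ones in the new basis.

The conclusion, however, concerns only the function computed, and it can be reached without comparing parameters. The weight of a concatenation $uv$ is determined by the feature averages just after $u$ and just before $v$. Applying this rule at all $T+1$ gaps of a sequence of length $T$ gives a matrix product, and this is the product that the recovered tagger evaluates.

This note contributes: (1) a self-contained proof of Theorem 1 of [14] that needs neither its Lemma 1 nor a change of basis; and (2) the same conclusion, by the same proof, for any factored generalized inverse of the second moment. The cutting rule is a form of the classical skeleton decomposition, whose earlier uses are credited in Section 4.

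## 2 Taggers over Continuous Inputs

### 2.1 Preliminary: The Model

Let $\mathcal X$ be an input space with a reference measure $da$, let $\Sigma$ be a finite set of tags, and let $\Phi=(\phi_1,\dots,\phi_k)$ be real feature functions on $\mathcal X$. A *letter* is a pair $z=(a,\sigma)\in\mathcal X\times\Sigma$, and a *word* is a finite sequence of letters. The empty word is $\varepsilon$. We write $\phi_i(z)=\phi_i(a)$ and $\int dz=\sum_\sigma\int da$.

A CWFST with $m$ states is a tuple $A=\langle\Phi,\alpha_1,\alpha_\infty,O_l^\sigma\rangle$ with $\alpha_1,\alpha_\infty\in\mathbb R^m$ and $O_l^\sigma\in\mathbb R^{m\times m}$. It computes

$$f(w)=\alpha_1^\top A(w)\,\alpha_\infty,\qquad A(z_1\cdots z_T)=A(z_1)\cdots A(z_T),\qquad A(a,\sigma)=\sum_{l=1}^k\phi_l(a)\,O_l^\sigma. \tag{1}$$

### 2.2 Feature Averages as Letters

We add $k$ new letters $[1],\dots,[k]$, called *probes*, with operators

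$$A([i])=\int\phi_i(z)\,A(z)\,dz .$$

These integrals also occur in [14, Eqs. (18)–(19)]. As is implicit there, we take them and the moments below to converge absolutely. Equation (1) now defines $f$ on words containing probes. By linearity, a probe averages one position against a feature:

$$f(u\,[i]\,v)=\int\phi_i(z)\,f(uzv)\,dz. \tag{2}$$

A bullet stands for a probe whose index runs over $1,\dots,k$. Thus $f(\bullet w)$ is the column with entries $f([i]w)$, $f(w\bullet)$ is the row with entries $f(w[j])$, and $f(\bullet w\bullet)$ is the matrix with entries $f([i]w[j])$.

## 3 Spectral Recovery of CWFSTs

We first define the moments, then prove the cutting rule and deduce the theorem. We end with the version used by the spectral algorithm.

### 3.1 Cuts and Minimal CWFSTs

Let $p(a)$ be the density of an input symbol, written $\mathbb P(a)$ in [14]. Any other weight function would serve equally well in the proof. The expectation matrices of $f$ are

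$$\begin{aligned}
H_1(i)&=\int\phi_i(z)\,f(z)\,dz,\\
H_2(i,j)&=\iint\phi_i(z)\,\phi_j(z')\,f(zz')\,dz\,dz',\\
H_l^\sigma(i,j)&=\iiint\phi_i(z)\,\phi_l(a)\,p(a)\,\phi_j(z')\,f\big(z\,(a,\sigma)\,z'\big)\,dz\,da\,dz',\\
C(l,r)&=\int\phi_l(a)\,\phi_r(a)\,p(a)\,da .
\end{aligned}$$

By (2), the first three definitions read

$$H_1=f(\bullet\varepsilon)=f(\varepsilon\bullet)^\top,\qquad H_2=f(\bullet\varepsilon\bullet),\qquad H_l^\sigma=\int\phi_l(a)\,p(a)\,f(\bullet(a,\sigma)\bullet)\,da. \tag{3}$$

Following [14], an $m$-state CWFST for $f$ is *minimal* if $\operatorname{rank}H_2=m$ and $\operatorname{rank}C=k$.

**Lemma 1 (cutting rule).** *Let $f$ be computed by a minimal CWFST, and let $G$ satisfy $H_2GH_2=H_2$. Then for all words $u,v$, with or without probes,*

$$f(uv)=f(u\bullet)\;G\;f(\bullet v). \tag{4}$$

*Proof.* Splitting the product in (1) gives $f(uv)=x_uy_v$, where the row $x_u\in\mathbb R^m$ depends only on $u$ and the column $y_v\in\mathbb R^m$ only on $v$. So the difference of the two sides of (4) is the value at $(x_u,y_v)$ of the bilinear form

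$$D(x,y)=xy-\sum_{r,s}(x\,y_{[r]})\,G(r,s)\,(x_{[s]}\,y).$$

On probes, $D(x_{[i]},y_{[j]})=(H_2-H_2GH_2)(i,j)=0$. The $x_{[i]}$ span $\mathbb R^m$, and so do the $y_{[j]}$, because the matrix $H_2$ of their products has rank $m$. Hence $D=0$. $\square$

**Theorem 1 (Recasens and Quattoni [14]).** *Suppose that $f$ is computed by a minimal CWFST, and take any rank factorization $H_2=FB$. With $^+$ denoting the Moore–Penrose pseudoinverse, set*

$$\alpha_1^\top=H_1^\top B^+,\qquad\alpha_\infty=F^+H_1,\qquad Q_l^\sigma=F^+H_l^\sigma B^+, \tag{5}$$

$$[O_1^\sigma(i,j),\dots,O_k^\sigma(i,j)]^\top=C^{-1}\,[Q_1^\sigma(i,j),\dots,Q_k^\sigma(i,j)]^\top. \tag{6}$$

*Then $A=\langle\Phi,\alpha_1,\alpha_\infty,O_l^\sigma\rangle$ computes $f$.*

*Proof.* Since $BB^+=F^+F=I$, the matrix $G=B^+F^+$ satisfies $H_2GH_2=H_2$. Taking $u=\varepsilon$ in (4), and then $u=[i]z$ for $i=1,\dots,k$, gives

$$f(v)=H_1^\top G\,f(\bullet v),\qquad f(\bullet zv)=f(\bullet z\bullet)\,G\,f(\bullet v).$$

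Apply the first identity once and the second $T$ times, ending at $f(\bullet\varepsilon)=H_1$:

$$f(z_1\cdots z_T)=\big(H_1^\top B^+\big)\big(F^+f(\bullet z_1\bullet)B^+\big)\cdots\big(F^+f(\bullet z_T\bullet)B^+\big)\big(F^+H_1\big). \tag{7}$$

The outer factors are $\alpha_1^\top$ and $\alpha_\infty$. By (1), each inner factor is linear in the features of its letter, say

$$F^+f(\bullet(a,\sigma)\bullet)B^+=\sum_r\phi_r(a)\,N_r^\sigma .$$

Multiplying by $\phi_l(a)p(a)$ and integrating gives $Q_l^\sigma=\sum_rC(l,r)N_r^\sigma$, by (3). So (6) yields $O_r^\sigma=N_r^\sigma$, and the inner factors of (7) are $A(z_1),\dots,A(z_T)$. $\square$

This completes the proof of the main theorem. It used $B^+$ and $F^+$ only through the equation $H_2B^+F^+H_2=H_2$, so it also proves the following.

**Corollary 1.** *Let $f$ be computed by a minimal CWFST, and let $R\in\mathbb R^{k\times n}$ and $L\in\mathbb R^{n\times k}$ satisfy $H_2RLH_2=H_2$. Then (5) and (6), with $R$ in place of $B^+$ and $L$ in place of $F^+$, define an $n$-state CWFST that computes $f$.*

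**A note on stationarity.** In [14] the moments are expectations over windows of consecutive letters, under stationarity assumptions that are left unspecified. Our definitions say that these windows have density $f$. If $f$ gives the densities of the initial segments of a process, this always holds for initial windows, and it holds for all windows when the process is stationary.

No case is lost by this reading. Suppose that one integrates over the contexts around a window, as in the proof of Lemma 1 of [14]. The resulting moments are those of $g(w)=\iint f(uwv)\,du\,dv$. If $\widetilde A$ is the target and $J=\int\widetilde A(u)\,du$, then $g$ is computed by the $m$-state CWFST with the same operators and with end vectors $\widetilde\alpha_1^\top J$ and $J\widetilde\alpha_\infty$. Theorem 1 applied to $g$ shows that (5) and (6) compute $g$. They therefore compute $f$ exactly when $g=f$, which is the case treated above.

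### 3.2 Consequence for the Spectral Algorithm

Let $m\le n\le k$, and let $V\in\mathbb R^{k\times n}$ hold $n$ leading orthonormal right singular vectors of $H_2$, so that $H_2VV^\top=H_2$. The algorithm of [14] uses $R=V$ and $L=(H_2V)^+$. For this choice,

$$H_2RLH_2=(H_2V)(H_2V)^+(H_2V)V^\top=H_2 .$$

By Corollary 1, the algorithm run on exact moments computes $f$ for every such $n$. This includes $n>m$, where the output and the target have different dimensions and cannot be conjugate.

## 4 Related Work

The model, the theorem and the use of $C$ to separate the operators are due to [14]. The proof there adapts Lemma 1 of Balle, Quattoni and Carreras [2], which treats discrete weighted automata. That is the shortest earlier proof we know of recovery from an arbitrary rank factorization. The same change-of-basis argument appears for hidden Markov models in [9], for infinite Hankel matrices in [1], and for linear second-order recurrent networks in [13]. Recovery with too many states is also known in the discrete case, where [2] obtains it from an additional lemma (Lemma 6 there).

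Lemma 1 is the skeleton, or CUR, identity for the matrix with entries $f(uv)$. That identity rebuilds a matrix from the rows and columns through any submatrix of the same rank. Hamm [8, Theorem 3.1] states it for arbitrary generalized inverses, and traces such decompositions back to Penrose. A recurrence of this kind for functions of Markov chains appears in Gilbert [7]. Applying the identity repeatedly along a chain underlies tensor-train cross approximation [12], and a related recursion reconstructs matrix product operators in [3]. Indexing rows and columns by events or feature averages is familiar from observable operator models [10] and predictive state representations [4].

The classical Hankel automaton [5, 6], presented concisely by Kiefer [11, Section 4], is also verified without a change of basis. It starts from a selected basis of Hankel columns, and its explicit formula uses a square invertible block. Reaching Theorem 1 from it takes a further argument, because $H_2$ may be singular and its factorization is arbitrary. Lemma 1 covers both points at once.

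We claim none of these ingredients as new. Our contribution is the proof that combines them: once feature averages are treated as letters, the formulas of [14] are the skeleton identity applied at every gap.

## 5 Comparison with the Standard Proof

Table 1 lists the steps of the two arguments. For the standard one we take the compact version in [2], adapted to continuous inputs.

**Table 1.** Steps in the two proofs

| | Change of basis [2, 14] | This proof |
|---|---|---|
| Moment factorizations to establish | Four: $H_2$, $H_l^\sigma$, and $H_1$ twice | One: $H_2$ |
| Use of $\operatorname{rank}H_2=m$ | Build a matrix and find its inverse | The probe vectors span, giving (4) |
| Comparisons with the true parameters | Three: operators and both end vectors | None |
| Passage to all words | Invariance under conjugation | Repeat (4) |
| Use of $C$ | One linear system | One linear system |
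| More than $m$ states | Additional lemma | Same proof |

The two proofs rest on the same linear algebra. If the $x_{[i]}$ are the rows of $P$ and the $y_{[j]}$ are the columns of $S$, then $D=0$ says that $SGP=I$. For $G=B^+F^+$ this is the invertibility of the usual change of basis $SB^+$. The standard proof is already short, so the saving is modest in length. It consists in replacing the separate factorizations and parameter comparisons by a single identity about $f$.

## 6 Conclusions

The recovery theorem for CWFSTs follows from one cutting rule. The rule holds on probes because $H_2GH_2=H_2$, and it extends to all words because the probe vectors span the state space. Repeating it along a word gives the product computed by the recovered tagger, and one integration identifies the operators.

## References

1. Balle, B., Panangaden, P., Precup, D.: A canonical form for weighted automata and applications to approximate minimization. arXiv:1501.06841 (2015)
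2. Balle, B., Quattoni, A., Carreras, X.: Local loss optimization in operator models: A new insight into spectral learning. In: Proc. ICML (2012). arXiv:1206.6393
3. Baumgratz, T., Gross, D., Cramer, M., Plenio, M.B.: Scalable reconstruction of density matrices. Physical Review Letters 111, 020401 (2013). arXiv:1207.0358
4. Boots, B., Gordon, G.J.: An online spectral learning algorithm for partially observable nonlinear dynamical systems. In: Proc. AAAI (2011)
5. Carlyle, J.W., Paz, A.: Realizations by stochastic finite automata. Journal of Computer and System Sciences 5(1), 26–40 (1971)
6. Fliess, M.: Matrices de Hankel. Journal de Mathématiques Pures et Appliquées 53, 197–222 (1974)
7. Gilbert, E.J.: On the identifiability problem for functions of finite Markov chains. Annals of Mathematical Statistics 30(3), 688–697 (1959)
8. Hamm, K.: Generalized pseudoskeleton decompositions. arXiv:2206.14905 (2022)
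9. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. In: Proc. COLT (2009). arXiv:0811.4413
10. Jaeger, H.: Observable operator models for discrete stochastic time series. Neural Computation 12(6), 1371–1398 (2000)
11. Kiefer, S.: Notes on equivalence and minimization of weighted automata. arXiv:2009.01217 (2020)
12. Oseledets, I., Tyrtyshnikov, E.: TT-cross approximation for multidimensional arrays. Linear Algebra and its Applications 432(1), 70–88 (2010)
13. Rabusseau, G., Li, T., Precup, D.: Connecting weighted automata and recurrent neural networks through spectral learning. In: Proc. AISTATS (2019). arXiv:1807.01406
14. Recasens, A., Quattoni, A.: Spectral learning of sequence taggers over continuous sequences. In: Proc. ECML PKDD (2013). doi:10.1007/978-3-642-40988-2_19
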